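# HOW MANY MOMENTS DOES A THRESHOLD NEED? LOWER BOUNDS FOR THE MAXIMAL SAMPLE VARIANCE AND THE LARGEST CORRELATION COEFFICIENT

Claude

*Autonomous unpublished manuscript*

Thresholds for the maximal sample variance and the largest sample correlation of $p$ independent variables can be corrected for non-Gaussian data by using higher population moments. We ask how many moments any such correction must use, given $n+1$ observations with $\ln p=O(n)$. For $\ln n\ll\ln p\ll n$, and with no information on the tails beyond the moments used, both statistics need about $4\ln p/\ln(n/\ln p)$ moments. This number suffices if those moments are non-degenerate and grow at a sub-Gaussian rate. If the population is known to be sub-Gaussian far fewer are needed, and the correlation needs about half as many as the variance. For $\ln p$ proportional to $n$, the order is $\ln n$ for densities bounded by twice the Gaussian density, and $n$ for unrestricted populations. We determine the constants in these lower bounds and show that they are attained at the Gaussian moment sequence.

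*AMS 2000 subject classifications:* Primary 60F10; secondary 62E17, 44A60.

## 1. Introduction

A common way to detect sparse structure in a covariance matrix is to compare the largest sample variance, or the largest sample correlation, with a threshold. The threshold should give a prescribed false alarm rate when all entries of the data matrix are i.i.d. In high dimension it lies far in the tail of a single statistic, where it is sensitive to the population.

Birnbaum and Nadler [4] showed that the limiting Gumbel thresholds can be inaccurate, and proposed Edgeworth corrections. These use six population moments for the variance and four for the correlation. They are stated for populations with eight finite moments, with $\ln p$ of the order of a power of $n$. Their simulations show a residual error for skewed and heavy-tailed data. This suggests asking whether a better formula, or a few more moments, could remove it.

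Most earlier work fixes the population or the order of the expansion. Limit laws for the largest correlation were obtained in [8, 11] in polynomial dimension, and in [5] for spherical data in exponential dimension. Shao and Zhou [13] gave necessary and sufficient tail conditions for a fixed population. For sums, the range in which a fixed number of cumulants determines the tail is classical [7]. Recently, higher order approximations for maxima were developed from pooled moments [17], and moment-matched examples were used to prove sharpness of fixed order expansions for self-normalized sums [16].

In this paper the threshold may be an *arbitrary* function of the first $k$ moments, and $k$ may grow with $n$. We locate a sharp transition in $k$. Below it, there is a population with exactly Gaussian moments up to order $k$ for which the Gaussian threshold raises a false alarm with probability tending to one. To our knowledge these transitions, for growing $k$, have not been determined before.

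There are two consequences for the approach of [4]. In the dimensions considered there, no fixed number of moments gives uniform accuracy without a tail assumption. With sub-Gaussian tails, the best six-moment threshold for the variance works up to $\ln p=n^{1/2+o(1)}$, and the best four-moment threshold for the correlation up to $\ln p=n^{3/5+o(1)}$.

Several ingredients are borrowed. Extremal solutions of the moment problem were used for related purposes in [3, 10], and Hermite perturbations of the Gaussian in [9]. The competition between one large observation and many moderate ones is familiar from large deviations of sums [12].

Section 2 states the results. Sections 3 and 4 prove them, and the technical steps are collected in the appendix.

## 2. Problem Setup and Main Results

Let $X$ be an $N\times p$ matrix, $N=n+1$, with i.i.d. entries from a law $P$ with mean zero, variance one and moments $\mu_j$. Let $S$ be the unbiased sample covariance matrix and $R$ the sample correlation matrix, with $R_{ij}=0$ if a column is constant. The letter $W$ stands for either of
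$$Y=\max_i S_{ii},\qquad L=\max_{i<j}|R_{ij}|.$$
We write $\gamma$ for the standard Gaussian law and $\phi$ for its density. Throughout, $n,p\to\infty$ and
$$\tau^2:=\frac{\ln p}{n}\to\beta\in[0,\infty).$$
Both $P$ and the integer $k\ge4$ may depend on $n$.

We say that $k$ moments *suffice* on a class $\mathcal C$ if, for each $\alpha\in(0,1)$, there are functions $x_n$ with
$$\sup_{P\in\mathcal C}\big|\Pr\nolimits_P[W>x_n(\mu_1,\dots,\mu_k)]-\alpha\big|\to0 .$$
We say that they *fail* if there are numbers $x_n$, and laws $P_n\in\mathcal C$ whose first $k$ moments are Gaussian, with
$$\Pr\nolimits_\gamma[W>x_n]\to0,\qquad \Pr\nolimits_{P_n}[W>x_n]\to1 .$$
In that case every rule that has asymptotic level $\alpha$ for Gaussian data has false alarm rate tending to one under $P_n$.

Fix $B\ge2$. We use four classes.

- $\mathcal M_k$ consists of the laws with $\mu_4-\mu_3^2-1\ge1/B$ and $\mu_{2j}\le(Bj)^j$ for $2j\le k$. Membership depends only on the first $k$ moments.
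- $\mathcal M_\infty$ imposes these bounds for all $j$, so its members are uniformly sub-Gaussian.
- $\mathcal P_k$ consists of all laws whose first $k$ moments are Gaussian.
- $\mathcal D_k$ consists of the laws in $\mathcal P_k$ with a density at most $2\phi$.

For a positive definite $s\times s$ matrix let $J(\Sigma)=\frac12(\operatorname{tr}\Sigma-s-\ln\det\Sigma)$. Define $u,r>0$ by
$$J(1+u)=\tau^2,\qquad r^2=1-e^{-4\tau^2}.$$
To first order, the Gaussian thresholds are $x_*=1+u$ for $Y$ and $x_*=r$ for $L$. If $\beta=0$, then $u\sim r\sim2\tau$. If $\beta>0$, we use the same letters for their limits.

### 2.1. Light tails

**Theorem 2.1.** *Put*
$$d=\lfloor k/2\rfloor+1,\quad \rho=\frac u{2+u}\quad\text{for }Y,\qquad\quad d=k+1,\quad\rho=\frac r{2-r}\quad\text{for }L.$$
*Let $\mathcal C=\mathcal M_\infty$ if $\beta=0$, and $\mathcal C=\mathcal D_k$ if $\beta>0$. Then $k$ moments suffice on $\mathcal C$ if*
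$$\liminf\frac{d\ln(1/\rho)}{\ln n}>1,$$
*and they fail if the $\limsup$ is less than one. In the latter case $P_n$ can be chosen with density $(1+o(1))\phi$, uniformly on the line.*

For fixed $k$ the transition is at $\ln p=n^{1-2/d+o(1)}$. This gives the exponents $1/2$ and $3/5$ quoted in the introduction.

### 2.2. Unrestricted tails

Without a tail assumption, a population can hide a rare large value behind Gaussian moments. With $k\sim\kappa n$ moments, a value of size $z\sqrt n$ can have probability $e^{-nI_\kappa(z)+o(n)}$, where
$$I_\kappa(z)=\begin{cases}z^2/2,&z^2\le2\kappa,\\[2pt] \frac\kappa2(1+\sigma+e^{-\sigma}),&z^2=\kappa(1+\cosh\sigma),\ \sigma>0.\end{cases}\tag{1}$$

Let $s=1$ for $Y$ and $s=2$ for $L$. Let $w(\Sigma)$ be the variance if $s=1$, and the absolute correlation if $s=2$. For $\beta>0$, define $\kappa_W$ as the supremum of those $\kappa$ for which some $\Sigma>0$ and $z\in[0,\infty)^s$ satisfy
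$$\begin{gathered}w(\Sigma+zz^T)>x_*,\qquad J(\Sigma)+\sum_jI_\kappa(z_j)<s\beta,\\ J(\Sigma_{jj})+I_\kappa(z_j)<\beta\quad(j\le s).\end{gathered}\tag{2}$$

**Theorem 2.2.** *Consider either of the following settings.*

(i) *$\beta=0$, $\ln p/\ln n\to\infty$, $\mathcal C=\mathcal M_k$ and $K=4\ln p/\ln(n/\ln p)$.*

(ii) *$\beta>0$, $\mathcal C=\mathcal P_k$ and $K=\kappa_Wn$.*

*Then $k$ moments suffice on $\mathcal C$ if $\liminf k/K>1$, and they fail if $\limsup k/K<1$. In (ii), $0<\kappa_W\le\beta$. Moreover $\kappa_Y=y/\sinh\sigma$, where $(y,\sigma)$ is the unique positive solution of*
$$\frac{\ln(1+y)}y=1-\frac\sigma{\sinh\sigma},\qquad(1+y)\coth\frac\sigma2=1+u.\tag{3}$$

For example, let $p=e^n$. On $\mathcal D_k$ the transition is at about $4.4\ln n$ moments for $Y$ and $54\ln n$ for $L$. On $\mathcal P_k$ it is at about $0.60\,n$ for $Y$.

**Remark 1.** The lower bounds hold on every larger class. For $\beta>0$ the matching upper bounds are proved only at the Gaussian moment sequence. Procedures that use the data themselves, such as permutation tests, are not covered.

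**Remark 2.** The examples for Theorem 2.2 are discrete. Replacing an entry $X$ by $\sqrt{1-\epsilon^2}X+\epsilon Z$, with $Z$ independent Gaussian, preserves Gaussian moments. With $\epsilon$ small enough this gives examples with smooth densities.

## 3. Light-Tailed Populations

### 3.1. A common approximation

For $x\in\mathbb R^s$ let $T(x)\in\mathbb R^D$ list the monomials of degrees one and two. Let $\bar T$ be its average over the rows of $s$ columns. A value $t$ of $\bar T$ is described by means $m_j$, variances $v_j$ and, if $s=2$, a correlation $R$. We write $w(t)$ for the corresponding value of $S_{11}$ or $|R_{12}|$.

Define a box $U$ in these coordinates. If $\beta=0$, it is given by $|m_j|,|v_j-1|,|R|\le A\tau$, with $A$ a large constant. If $\beta>0$, the coordinates lie within a small $\delta$ of $(0,1+u)$ for $Y$, and of one of the points $(0,0,1,1,\pm r)$ for $L$.

A sequence of laws $P$, not necessarily standardized, is called *regular* in the following cases.

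- For $\beta=0$: $\int(1+x^2)^4e^{C\tau x^2}dP=O(1)$ for every $C$, the first two moments are $o(\tau)$ and $1+o(\tau)$, and the covariance matrix of $(X,X^2)$ is bounded below.
- For $\beta>0$: $P\to\gamma$ weakly, and $\int e^{cx^2}dP=O(1)$ for every $c<1/2$.

Let $\Lambda(\theta)=\ln\int e^{\theta\cdot T}dP^{\otimes s}$, with Legendre transform $\Lambda^*$.

**Proposition 3.1.** *Let $P$ be regular. Each $t\in U$ equals $\nabla\Lambda(\theta)$ for a unique $\theta=\theta(t)=O(\tau)$. Put $H=\binom ps$ and*
$$q_P(t)=\frac{N^{D/2}e^{-N\Lambda^*(t)}}{\sqrt{\det(2\pi\nabla^2\Lambda(\theta(t)))}},\qquad\lambda_P(x)=H\int_{U\cap\{w>x\}}q_P(t)\,dt .$$
*Then $\sup_x|\Pr_P[W\le x]-e^{-\lambda_P(x)}|\to0$.*

The proof is in Appendix A.1. We use the proposition to compare two regular laws $P$ and $P_0$. Let $\omega=\Lambda-\Lambda_0$. The definition of the Legendre transform gives
$$\omega(\theta(t))\le\Lambda_0^*(t)-\Lambda^*(t)\le\omega(\theta_0(t)).\tag{4}$$
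In all our comparisons the two determinants have ratio $1+o(1)$. For $\beta=0$ this is because the first four moments agree asymptotically. For $\beta>0$ both laws tend to $\gamma$.

Hence, if $\omega=o(1/N)$ at all the saddlepoints, the two distribution functions of $W$ differ by $o(1)$ uniformly. To prove sufficiency it is enough to establish this agreement for any two sequences in $\mathcal C$ with the same first $k$ moments. The rule then selects any member of $\mathcal C$ with the given moments and returns its upper $\alpha$-quantile of $W$. Its level tends to $\alpha$ because $\lambda_P$ is continuous.

### 3.2. Sufficiency for $\beta=0$

Sequences in $\mathcal M_\infty$ are regular. For $Y$, the integrals of $(\theta\cdot T)^j$ under $P$ and $P_0$ agree for $j<d$. Expanding the exponential gives $|\omega|\le(C\tau)^d$ for $\theta=O(\tau)$. Since $\ln(1/\rho)\sim\ln(1/\tau)$, this is $o(1/N)$.

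For $L$, let $\eta$ be the norm of the four components of $\theta$ that do not multiply $x_1x_2$. The function
$$\zeta\mapsto\iint e^{\theta\cdot T(\zeta x_1,x_2)}\,d(P-P_0)(x_1)\,dP(x_2)$$
is analytic and bounded for $|\zeta|\le c/(\tau+\sqrt\eta)$. It vanishes to order $k+1$ at zero. Schwarz's lemma, applied to one variable at a time, gives
$$|\omega(\theta)|\le\big(C(\tau+\sqrt\eta)\big)^{k+1}.\tag{5}$$

Use coordinates $(R,y)$, where $y=(m_1,m_2,v_1-1,v_2-1)$. The monomial $x_1x_2$ is uncorrelated with the other four, so both saddlepoints have $\eta\le C(|y|+\tau^2)$. For fixed $R$, the Hessian of $\Lambda_0^*$ in $y$ is bounded above and below, and its gradient at $y=0$ is $O(\tau^2)$. Its minimizer is therefore $y_R=O(\tau^2)$. By (4), (5) and $k\ge4$,
$$N|\Lambda^*-\Lambda_0^*|\le N(C\tau)^{k+1}+N(C|y-y_R|)^{(k+1)/2}=o\big(1+N|y-y_R|^2\big).$$
Thus the integrals of $q_P$ and $q_{P_0}$ over each slice of constant $R$ have ratio $1+o(1)$, uniformly in $R$. Proposition 3.1 finishes the proof.

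### 3.3. Sufficiency for $\beta>0$

Let $\psi_j$ be the Hermite functions, defined by
$$\sum_j\psi_j(x)\frac{z^j}{\sqrt{j!}}=\pi^{-1/4}e^{-x^2/2+\sqrt2xz-z^2/2}.$$
They are orthonormal in $L^2(dx)$ and satisfy $|\psi_j|\le1$. Each is $e^{-x^2/2}$ times a polynomial of degree $j$. In particular $\psi_j$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $j$.

Let $\nu$ be Gaussian on $\mathbb R^s$ with mean $m$ and covariance $\Sigma$, and let $\Gamma=(\Sigma-I)(\Sigma+I)^{-1}$. Gaussian integration gives, in multi-index notation,
$$\sum_{\mathbf j}\frac{z^{\mathbf j}}{\sqrt{\mathbf j!}}\int\psi_{\mathbf j}\,d\nu=c_\nu\exp\Big(\tfrac12z^T\Gamma z+\sqrt2\,z^T(I+\Sigma)^{-1}m\Big),\tag{6}$$
where $c_\nu>0$ is continuous in $(m,\Sigma)$. The next lemma is proved in Appendix A.2.

**Lemma 3.2.** *Fix $\epsilon>0$, and suppose that $\varrho=(1+\epsilon)(\|\Gamma\|+|m|^2)\le1-\epsilon$. Let $|G|\le1$ be orthogonal in $L^2(\gamma^{\otimes s})$ to all polynomials of degree less than $l$, where $l\ge2$. Then*
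$$\Big|\int G\,d\nu\Big|\le C_\epsilon\varrho^{l/2},\qquad\Big|\int TG\,d\nu\Big|\le C_\epsilon\varrho^{l/2-1}.$$

Now let $P\in\mathcal D_k$ have density $(1+g)\phi$, so that $|g|\le1$, and take $P_0=\gamma$. The hypothesis gives $k\ge c\ln n$, so $P$ is regular. If $\nu_\theta$ is the Gaussian law proportional to $e^{\theta\cdot T}\gamma^{\otimes s}$, then
$$e^{\omega(\theta)}=\int\prod_{j\le s}(1+g(x_j))\,d\nu_\theta.\tag{7}$$
At the centers of $U$ we have $\|\Gamma\|=\rho$. For $L$ this follows because the eigenvalues of $\Gamma$ are $r/(2+r)$ and $-r/(2-r)$.

Apply Lemma 3.2 to $g$ with $l=k+1$ for $Y$, and to $g\otimes g$ with $l=2k+2$ for $L$. For small $\epsilon$ and $\delta$ the resulting bound is $o(1/N)$. For $L$, (7) also contains two terms linear in $g$. These depend only on the marginals of $\nu_\theta$ and are at most $C(C\delta)^{k/2}$. This too is $o(1/N)$ for small $\delta$. Hence $\omega=o(1/N)$.

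### 3.4. Failure

Let $\beta\ge0$ and fix $M>0$. Choose $x$ with $\lambda_\gamma(x)=1/M$. Let $t_*$ have zero means and $w(t_*)=x$, with unit variances and positive correlation when $s=2$. The Gaussian rate function is
$$\Lambda_\gamma^*(t)=\tfrac12|m|^2+\sum_jJ(v_j)-\tfrac12\ln(1-R^2),\tag{8}$$
with the last term absent for $s=1$. It follows that a fraction at least $c>0$ of $\lambda_\gamma(x)$ comes from $|t-t_*|\le N^{-1/2}$, where $c$ does not depend on $M$.

Let $\nu_*$ be the Gaussian law corresponding to $t_*$, with parameter $\theta_*$. Its value of $\|\Gamma\|$ is $\rho_*\sim\rho$. Put $G=\psi_{2d}$ for $Y$ and $G=\psi_d\otimes\psi_d$ for $L$. By (6), $\int G\,d\nu_*$ equals, respectively,
$$c_{\nu_*}\frac{\sqrt{(2d)!}}{2^dd!}\rho_*^d\qquad\text{and}\qquad\frac{c_{\nu_*}}\pi\int_0^\pi\Big(\frac{2x+x^2\cos\varphi}{4-x^2}\Big)^dd\varphi .$$
Both are at least $c\rho_*^d/\sqrt d$.

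Set $a=M/(N\int G\,d\nu_*)$. The hypothesis on $d$ gives $a\to0$. Let $P$ have density
$$(1+a\psi_{2d})\phi\quad\text{for }Y,\qquad(1+\sqrt a\,\psi_d)\phi\quad\text{for }L.$$
This law is regular and belongs to $\mathcal D_k\subset\mathcal M_\infty$. By (7), $N\omega(\theta_*)\to M$.

For $\theta-\theta_*=O(N^{-1/2})$, Lemma 3.2 gives
$$|\nabla\omega(\theta)|\le\frac{C_\epsilon M\sqrt d\,(1+2\epsilon)^d}{N\tau}+o(N^{-1/2}).$$
The last term accounts for the two marginal terms when $s=2$, where $d\ge5$. Now $d$ is bounded when $\ln p\le\sqrt n$ and is $O(\ln n)$ otherwise. In both cases $d=O(\ln\ln p)$. Since $N\tau\sim\sqrt{N\ln p}$, a small choice of $\epsilon$ gives $|\nabla\omega|=o(N^{-1/2})$.

For $|t-t_*|\le N^{-1/2}$ the two saddlepoints therefore differ by $o(N^{-1/2})$. Then (4) gives $q_P/q_\gamma\to e^M$ on this set. Consequently
$$\lambda_\gamma(x)=1/M,\qquad\liminf\lambda_P(x)\ge ce^M/M .$$
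Letting $M\to\infty$ sufficiently slowly proves Theorem 2.1. □

## 4. Populations with Unrestricted Tails

Let $h_j$ be the orthonormal polynomials of $\gamma$. We use the following classical quadrature result [1, Chapters 1–2]. If $h_m(b)\ne0$, there is a finitely supported $P\in\mathcal P_{2m}$ with
$$P(\{b\})=\Big(\sum_{j\le m}h_j(b)^2\Big)^{-1}.\tag{9}$$
The zeros of $h_j$ are symmetric and lie in $(-2\sqrt j,2\sqrt j)$. Hence $h_j(b)^2\le b^{2j}/j!$ for $b\ge2\sqrt j$.

### 4.1. The case $\beta=0$

Here $K=2\ln p/\ln(1/\tau)\to\infty$. Also $N=p^{o(1)}$ and $C^K=p^{o(1)}$ for every constant $C$.

*Failure.* Choose $\epsilon>0$ and $m\sim(1-\epsilon)K/2$ with $2m\ge k$. Apply (9) with $b^2=3n\tau$. Then
$$P(\{b\})\ge\frac1{m+1}\Big(\frac m{eb^2}\Big)^m=p^{-1+\epsilon+o(1)} .$$
With probability tending to one, the first row contains two entries equal to $b$. Take the first two such columns. Their other entries are i.i.d. with four Gaussian moments. By Chebyshev's inequality, their variances are $1+3\tau+O_P(n^{-1/2})$ and their covariance is $3\tau+O_P(n^{-1/2})$.

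Thus both $Y-1$ and $L$ exceed $2.5\tau$ with probability tending to one. For Gaussian data both are $(2+o_P(1))\tau$.

*Sufficiency.* Choose $m\sim(1+\epsilon)K/2$ with $2m\le k$, and put $b^2=m/\tau$. For $P\in\mathcal M_k$, Markov's inequality gives
$$P(|X|>b)\le(B\tau)^m=p^{-1-\epsilon+o(1)} .$$
With probability tending to one, no entry of the matrix exceeds $b$ in absolute value. We may therefore replace $P$ by its conditional law on $[-b,b]$.

For $\theta=O(\tau)$ and all $x\in\mathbb R^s$,
$$\Big|e^{\theta\cdot T(x)}1_{\{\max_j|x_j|\le b\}}-\sum_{i<m}\frac{(\theta\cdot T(x))^i}{i!}\Big|\le\frac{(C\tau)^m(1+|x|^2)^m}{m!}.\tag{10}$$
Inside the cube this is Taylor's formula, since $|\theta\cdot T|\le Cm$ there. Outside it $\tau|x|^2\ge m$, so the bounds $(C\tau(1+|x|^2))^i/i!$ increase with $i\le m$.

The right side of (10) has expectation at most $(C'\tau)^m=O(1/p)$. The polynomial on the left has an expectation determined by the first $k$ moments. For two laws with the same moments we thus get $\omega=O(1/p)=o(1/N)$.

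The same expansion, taken to order $m-4$ and multiplied by $(1+x^2)^4$, gives the integrability required for regularity. By Cauchy–Schwarz, conditioning changes the first four moments by $O(p^{-1/2})$. So the conditional laws are regular, and Section 3.1 applies.

### 4.2. Preparations for $\beta>0$

Since $\mathcal P_k$ decreases with $k$, we may assume that $k=2m$ and $k/n\to\kappa\in(0,\infty)$, with $\kappa\ne\kappa_W$. Fix $0<b<\sqrt\kappa$. Call an entry a *spike* if its absolute value exceeds $b\sqrt n$. Let $P'$ be $P$ conditioned on the entry not being a spike.

**Lemma 4.1.** *Fix $z\ge0$.*

(i) *Uniformly over $P\in\mathcal P_k$, $P(|X|\ge z\sqrt n)\le e^{-nI_\kappa(z)+o(n)}$.*

(ii) *Some $P\in\mathcal P_k$ has an atom of mass at least $e^{-nI_\kappa(z)-o(n)}$ at a point $z\sqrt n+o(1)$.*

(iii) *For every sequence $P\in\mathcal P_k$, the law $P'$ is regular. Its function $\Lambda$ equals the Gaussian one up to $O(n^{-2})$, locally uniformly on the domain of the latter.*

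The proof is in Appendix A.3. We also need some properties of (2). For $z^2>2\kappa$, differentiation of (1) gives
$$\frac{\partial I_\kappa}{\partial(z^2)}=\frac1{1+e^\sigma},\qquad\frac{\partial I_\kappa}{\partial\kappa}=\frac\sigma2.\tag{11}$$
So $I_\kappa$ is nondecreasing in $\kappa$. As a function of $z^2$ it is concave and hence subadditive.

If $z\ne0$ and $w(\Sigma+zz^T)\ge x_*$, then by (8),
$$J(\Sigma)+\tfrac12|z|^2>J(\Sigma+zz^T)\ge s\beta.\tag{12}$$
Any solution of (2) thus has some $z_j^2>2\kappa$, which forces $\kappa<I_\kappa(z_j)<\beta$. Hence $\kappa_W\le\beta$. Also $I_\kappa(z)\to0$ as $\kappa\to0$, so taking $\Sigma=I$ and large equal $z_j$ shows that $\kappa_W>0$.

**Claim 4.2.** *If $\kappa>\kappa_W$, there is $\epsilon>0$ such that (2), with every inequality relaxed by $\epsilon$, has no solution with $\max_jz_j\ge b$.*

*Proof.* Otherwise, by compactness of the sublevel sets, there is a solution with weak inequalities and $z\ne0$. By (12), some $z_j^2>2\kappa$. Lower $\kappa$ slightly, keeping it above $\kappa_W$. By (11) the inequality for the total cost becomes strict.

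Next increase slightly the variance of $\Sigma$ if $s=1$, or its off-diagonal entry in the direction that increases $w$ if $s=2$. The first inequality becomes strict. If $s=2$, a still smaller move of each $\Sigma_{jj}$ toward 1 and each $z_j$ toward 0 makes the remaining inequalities strict. This contradicts the definition of $\kappa_W$. □

### 4.3. Sufficiency for $\beta>0$

Let $\kappa>\kappa_W$. Replace every spike by an independent draw from $P'$, and let $W'$ be the statistic of the new matrix. By Lemma 4.1(iii) and Section 3.1, the distribution function of $W'$ is within $o(1)$ of the Gaussian one. In particular $W'\to x_*$ in probability.

The set of modified columns is independent of the new matrix, and each column is modified with probability $o(1)$. So, with probability tending to one, $W'$ is attained on unmodified columns. It remains to show that no original statistic involving a spike exceeds $x_*-c$, for some $c>0$.

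By Lemma 4.1(i), for a large constant $C$ we may assume that each column has at most $C$ spikes, each of size at most $C\sqrt n$. Given $s$ columns, set aside at most $2C$ rows that include all their spikes. Let $nz_j^2$ be the sum of squares of column $j$ on these rows, and let $\Sigma$ be the sample covariance of the other rows.

There are only polynomially many choices of rows. Combine Lemma 4.1(i), subadditivity of $I_\kappa$, and the large deviation upper bound for $P'$ from Appendix A.1. They show that $(\Sigma,z)$ obeys a large deviation upper bound with rate
$$J(\Sigma)+\sum_jI_\kappa(z_j).$$
Take a union bound over single columns and over sets of $s$ columns. With probability tending to one, all cost inequalities in (2) then hold up to $\epsilon/2$, simultaneously for all these choices.

By Cauchy–Schwarz on the rows set aside, the statistic of the $s$ columns is at most $w(\Sigma+zz^T)+o(1)$, after replacing $\Sigma_{12}$ by $|\Sigma_{12}|$. This replacement leaves the costs unchanged. If a spike is present, Claim 4.2 bounds the statistic by $x_*-\epsilon+o(1)$. Hence $W=W'$ with probability tending to one.

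### 4.4. Failure for $\beta>0$

Let $\kappa<\kappa_W$ and fix a solution of (2). Let $P$ be the average of the laws in Lemma 4.1(ii) for $z_1,\dots,z_s$.

Call an ordered set of $s$ columns *successful* if its first row consists of these atoms, its other rows contain no spike, and those rows have mean and covariance within $\epsilon$ of $(0,\Sigma)$. For small $\epsilon$, success implies $W>x_*+c$. By the large deviation lower bound, its probability satisfies
$$A_1\ge\exp\Big(-n\Big[J(\Sigma)+\sum_jI_\kappa(z_j)\Big]-o(n)\Big).$$
Thus $p^sA_1\to\infty$, which settles the case of $Y$.

For $L$, divide the columns into two halves and count successful pairs with one column from each. For a positive definite $3\times3$ matrix $\Xi$, the Hadamard–Fischer inequality gives
$$J(\Xi)\ge J(\Xi_{\{1,2\}})+J(\Xi_{\{1,3\}})-J(\Xi_{11}).\tag{13}$$
Let $A_2$ be the probability that two pairs sharing their $j$-th column are both successful. The large deviation upper bound and (13) give
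$$A_2/A_1^2\le\exp\big(n[J(\Sigma_{jj})+I_\kappa(z_j)+O(\epsilon)+o(1)]\big)=o(p)$$
for small $\epsilon$. The variance of the count is therefore negligible compared with its squared mean. A successful pair exists with probability tending to one. Together with Appendix A.4, this proves Theorem 2.2. □

## APPENDIX A: PROOFS

### A.1. Proof of Proposition 3.1

*Rough estimates.* These are used for up to three columns. Let $t_0=\int T\,d\gamma^{\otimes s}$.

If $\beta=0$, the derivatives of $\Lambda$ up to order four are bounded for $\theta=O(\tau)$. The matrix $V=\nabla^2\Lambda(0)$ is bounded below. So $\theta(t)$ exists, and
$$\Lambda^*(t)=\tfrac12(t-t_0)^TV^{-1}(t-t_0)+o(\tau^2)$$
for $t-t_0=O(\tau)$. The products $x_ix_j$, $i<j$, have asymptotic variance one and are asymptotically uncorrelated with the other coordinates. On $U$, the correlation differs from the average of $x_1x_2$ by $O(\tau^2)$.

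If $\beta>0$, uniform integrability shows that $\Lambda$ and its derivatives converge locally uniformly to the Gaussian ones, on the Gaussian domain. The tilted laws converge weakly to Gaussian laws. So $\theta(t)$ exists. The Gärtner–Ellis argument [6, Section 2.3], which uses only tilts in this domain, gives large deviation upper and lower bounds for $\bar T$ with rate $\frac12|m|^2+J(\Sigma)$.

In both cases $\lambda_P$ decreases continuously from a value tending to infinity down to zero. By monotonicity it suffices to treat $x$ for which $\lambda_P(x)$ has a limit in $(0,\infty)$. The rates above give $x\sim r$ for $L$, and $x\to1+u$ for $Y$ when $\beta>0$.

Let $U'$ be defined as $U$ with half the width. Outside $U'$, both the probability of $\{w>x\}$ and its $q_P$-integral over $U$ are $o(1/H)$. For $\beta=0$ this follows from Chernoff's bound with $A$ large. For $\beta>0$ it follows because (8) is minimized on $\{w\ge x_*\}$ only at the centers of $U$.

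*Local estimate.* We follow Stone's Fourier argument [14]. Fix $t\in U$ and tilt by $\theta(t)$. Let $\chi$ be the characteristic function of $T-t$ under the tilt, and $V_t$ its covariance.

For $|\xi|\le C\tau$ we have $|\chi(\xi)|\le e^{-c|\xi|^2}$. Near zero this is Taylor's formula. For $\beta>0$ it extends to bounded $\xi$ by weak convergence, because a nonconstant polynomial of a non-degenerate Gaussian vector has a density. Since $N\tau^2\to\infty$, Fourier inversion and dominated convergence give
$$(N\tau^2)^{D/2}\sqrt{\det(2\pi V_t)}\;\mathbb E_\theta F\big(N\tau(\bar T-t)\big)\to\int F$$
for each integrable $F$ with compactly supported Fourier transform. The convergence is uniform in $t$.

The indicator of a cube lies between two such functions with arbitrarily close integrals. Let $Q$ be the cube of side $h/(N\tau)$ centered at $t$. Undoing the tilt gives
$$\Pr[\bar T\in Q]=e^{O(h)+o(1)}\int_Qq_P .$$

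Tile by these cubes. Shift each cube meeting $U'\cap\{w>x\}$ by a fixed number of side lengths along the coordinate $x_1^2$, or $\pm x_1x_2$. This maps them injectively to cubes contained in $U\cap\{w>x\}$, and changes $q_P$ by a factor $e^{O(h)+o(1)}$. Summing, and then letting $h\to0$, gives
$$H\Pr[w(\bar T)>x]=\lambda_P(x)+o(1).$$
For $Y$ the proposition follows by independence.

*Dependence.* For $L$, consider the events $\{|R_{ij}|>x,\ \bar T\in U\}$. Let $A_1$ be the probability of one event, and $A_2$ that of two sharing a column. By the Chen–Stein bound [2], the probability that none occurs is
$$e^{-HA_1}+O\big(p^3(A_1^2+A_2)\big).$$
We have $A_1=O(p^{-2})$ and $A_2\le p^{-4+o(1)}$. For $\beta=0$, the latter is Chernoff's bound for the averages of $\pm x_1x_2\pm x_1x_3$. For $\beta>0$, it follows from the large deviation bound, (13) and (8). The error therefore tends to zero. □

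### A.2. Proof of Lemma 3.2

Let $F$ be the function in (6), and let $c_{\mathbf j}=\int\psi_{\mathbf j}\,d\nu$. Put $\varrho_0=(1+\epsilon/2)(\|\Gamma\|+|m|^2)$; the case $\varrho_0=0$ follows by continuity. Orthogonality of monomials gives
$$\sum_{\mathbf j}|c_{\mathbf j}|^2\varrho_0^{-|\mathbf j|}=\pi^{-s}\int_{\mathbb C^s}|F(z/\sqrt{\varrho_0})|^2e^{-|z|^2}dz\le C_\epsilon .$$
Hence $|c_{\mathbf j}|\le C_\epsilon\varrho_0^{|\mathbf j|/2}$.

The recurrence $\sqrt2x\psi_j=\sqrt{j+1}\,\psi_{j+1}+\sqrt j\,\psi_{j-1}$ and Cauchy–Schwarz give $\|\psi_j\|_1\le C\sqrt{j+1}$. So the expansion $\sum c_{\mathbf j}\psi_{\mathbf j}$ of the density of $\nu$ converges in $L^1(dx)$. By hypothesis $\int G\psi_{\mathbf j}\,dx=0$ for $|\mathbf j|<l$. Summing the remaining terms proves the first bound, since the polynomial factors are absorbed on replacing $\varrho_0$ by $\varrho$.

Multiplication by a coordinate of $T$ shifts Hermite degrees by at most two and introduces only polynomial factors. This proves the second bound. □

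### A.3. Proof of Lemma 4.1

We use Cramér's bound $h_j(x)^2\le Ce^{x^2/2}$ and the Plancherel–Rotach formula [15, Theorem 8.22.9]. The latter gives
$$\ln h_j(x)^2=j(1+\sigma+e^{-\sigma})+O(\ln j),\qquad x=\sqrt{4j+2}\,\cosh(\sigma/2),\tag{14}$$
locally uniformly in $\sigma>0$.

(i) If $j\le m$ and $x\ge2\sqrt j$, Markov's inequality gives $P(|X|\ge x)\le h_j(x)^{-2}$. Apply (14), and let $2j/n$ increase to $\min(\kappa,z^2/2)$.

(ii) Apply (9) at a point $x=z\sqrt n+o(1)$ that is not a zero of $h_m$. If $z^2\le2\kappa$, use Cramér's bound. Otherwise $x>2\sqrt m$, and the three-term recurrence shows that $h_j(x)$ increases with $j\le m$. The sum in (9) is then at most $(m+1)h_m(x)^2$, and (14) applies.

(iii) For $x\le b\sqrt n$, Markov's inequality with the moment of order $2\lfloor x^2/2\rfloor$ gives $P(|X|\ge x)\le Ce^{-x^2/2}$. Together with convergence of moments, this proves regularity.

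For $\theta$ in a compact subset of the Gaussian domain, $e^{\theta\cdot T(x)}\le Ce^{(1/2-c)|x|^2}$. Multiply $e^{\theta\cdot T}$ by a smooth cutoff at radius $A\sqrt{\ln n}$, and call the result $F$. For large $A$ this changes its integrals under $P'^{\otimes s}$ and $\gamma^{\otimes s}$ by $O(n^{-2})$.

Each fixed derivative of $F$ has $L^1$ norm $O(n^{C})$, with an exponent independent of its order. Hence $\int_{|\xi|^2>m/2}|\hat F|$ is smaller than any power of $1/n$. For real $\xi$ with $\xi^2\le m/2$, moment matching gives
$$|\hat P(\xi)-\hat\gamma(\xi)|\le\frac{2(\xi^2/2)^m}{m!}\le2(e/4)^m .$$
By Fourier inversion, $\int F\,dP^{\otimes s}=\int F\,d\gamma^{\otimes s}+O(n^{-2})$. The normalizing constant of $P'$ is $1-O(e^{-cn})$, so the same holds for $P'$. □

### A.4. Derivation of Eq. (3)

Let $s=1$ and $\kappa=\kappa_Y$. Taking limits of solutions of (2) gives $(v,z)$ with
$$z^2\ge2\kappa,\qquad v+z^2\ge1+u,\qquad J(v)+I_\kappa(z)\le\beta .$$
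No point with $v+z^2\ge1+u$ has cost below $\beta$, since (2) would then be solvable for a larger $\kappa$. So $(v,z)$ is a minimizer, its cost is $\beta$, and $v+z^2=1+u$.

By (11), stationarity reads $\frac12(1-1/v)=1/(1+e^\sigma)$, that is, $v=\coth(\sigma/2)$. Put $y=z^2/v=\kappa\sinh\sigma$. The constraint $v+z^2=1+u$ is then the second equation of (3). The identity $J(v)+I_\kappa(z)=J(v+z^2)$ becomes
$$\ln(1+y)=\kappa(\sinh\sigma-\sigma),$$
which is the first.

As $\sigma$ increases from $0$ to $\infty$, the first equation makes $y$ decrease from $\infty$ to $0$. So $(1+y)\coth(\sigma/2)$ decreases from $\infty$ to $1$, and the solution is unique. □
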